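# Distributed Computation of the Poly-Annulus Conformal Metric via Overlapping Hyperbolic Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage control on a poriferous surface uses its conformal map onto a disk with round holes. We ask whether agents that see only their own patches can determine this map, and whether the pores slow them down. We give a neighbor-to-neighbor iteration for the pull-back of the hyperbolic metric, which determines the map up to a disk automorphism. Local boundary value problems are assumed to be solved exactly. On every smooth compact genus-zero surface with boundary, the iteration converges geometrically from any admissible start. Its contraction factor depends only on the hyperbolic overlap of the patches in the target disk. We also bound the number of rounds by physical data. Suppose the surface has a $K$-quasiconformal planar footprint of diameter $R$, the patches overlap by $9h$, and the pores have diameter at most $h$ and satisfy a packing bound with constant $\Lambda$. From any admissible overestimate, accuracy $\varepsilon$ then takes $O_{K,\Lambda}\big((R/h)^2\log(2R/(h\varepsilon))\big)$ rounds, however many pores there are and however narrow their gaps. The iteration can need order $(R/h)^2$ rounds even without pores.

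## I. Introduction

Conformal coordinates allow a multi-agent system to carry out a coverage task in a standard domain. Feng and Zhai [1] map a poriferous surface onto a disk with $n$ round holes and balance the workload there by a sectorial partition. They propose that the agents build the map themselves, by uniformizing annular patches, welding them in the least-squares sense, and extending corrected boundary values harmonically. However, such an extension is not conformal in general, and no estimate relates it to the true map. This suggests a question. *Can the true map be determined through exchanges between neighbors, and must the number of exchanges grow as the pores multiply or nearly touch?*

The classical method is Koebe's iteration, which rounds one hole at a time. The Gaier–Henrici error bound after $m$ steps has the form $\gamma\mu^{4\lfloor m/n\rfloor}$, where $\mu\to1$ as two circles approach each other [2]. The a priori bounds of Andreev and McNicholl, restated in [3], also depend on the separation of the holes. Fast implementations [4] and versions for surfaces [5] exist, but each step transforms the whole domain. Choi [6] computes poly-annulus maps centrally. The closest algorithm, by Zhu, Choi and Lui [7], rounds the holes in parallel and then performs a global welding. We know of no earlier bound on neighbor-to-neighbor rounds that is uniform in the number and spacing of the holes.

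Another tradition computes the metric first. It includes the variational approach of Schiffer and Hawley [8], radius relaxation for circle packings [9], and Rupflin's metrics with boundary curvature tied to boundary length [10]. We combine this viewpoint with Schwarz iteration, analyzed by maximum principles as in Lions [11]. Our barriers are in the spirit of the Schwarz–Pick lemma of He and Schramm [12]. Our linear majorant is a continuous counterpart of Dubejko's subharmonic radius ratios [13]. The geometric estimates use Schramm's transboundary length–area method [14], Bonk's device of discarding a few large holes [15], and a packing condition like that of Esmayli and Rajala [16].

This paper makes three contributions.

1. It constructs a distributed iteration whose patches may cut through pores, and shows that its limit determines the conformal map.
2. It proves geometric convergence at a rate that depends only on the hyperbolic overlap $\delta$. For overestimates the factor is $\operatorname{sech}\delta$.
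3. For small pores obeying a packing bound in a quasiconformal footprint, it bounds the number of rounds from an overestimate independently of the number of pores and their gaps.

Section II states the problem and Section III gives the algorithm. Section IV proves the convergence theorems, Section V examines their sharpness, and Section VI concludes.

## II. Problem Formulation

### A. Mathematical Description of the Surface

Let $(S,\eta)$ be a smooth, compact, connected, oriented Riemannian surface of genus zero. It has an outer boundary curve $\Gamma_0$ and pore boundaries $\Gamma_1,\dots,\Gamma_n$. Write $\mathbb D_t=\{|z|<t\}$ and $\mathbb D=\mathbb D_1$. By Koebe's theorem [2, Ch. 17] and boundary regularity, there is a conformal diffeomorphism, smooth up to the boundary,
$$\tau:S\to\Xi=\overline{\mathbb D}\setminus\bigcup_{k=1}^nD_k,\qquad \tau(\Gamma_0)=\partial\mathbb D,$$
where the $D_k$ are open disks with disjoint closures in $\mathbb D$. It is unique up to $\operatorname{Aut}(\mathbb D)$.

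Consequently, the pull-back $e^{2u^*}\eta$ of the hyperbolic metric $4|dz|^2/(1-|z|^2)^2$ is unique. Let $dA$ and $ds$ be its area and length elements. Denote the hyperbolic and Euclidean radii of $D_k$ by $r_k$ and $\rho_k$.

A hyperbolic circle of length $L$ has geodesic curvature
$$\kappa(L)=\sqrt{1+4\pi^2/L^2}.$$
In particular, $\Gamma_k$ has length $2\pi\sinh r_k$ and curvature $\kappa_k=\coth r_k$. Hence $u^*$ solves
$$\Delta_\eta u=K_\eta+e^{2u},\qquad \partial_\nu u+k_\eta=-\kappa\Big(\int_{\Gamma_k}e^u\,ds_\eta\Big)e^u\quad\text{on }\Gamma_k,\ k\ge1. \tag{1}$$
Here $K_\eta$ and $k_\eta$ are the Gauss and boundary curvatures, and $\nu$ is the outer normal. System (1) involves only the physical surface.

Let $\mathcal H$ be the space of bounded $H^1(S)$ functions with zero trace on $\Gamma_0$. Let $\mathcal H(U)$ consist of those that vanish off $U$. Relations between Sobolev functions are understood almost everywhere.

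**Definition 2.1.** Let $\omega$ be the $\eta$-distance to $\Gamma_0$, truncated at any positive level. A function $u$ is *admissible* if $u+\log\omega\in\mathcal H$. It is an *overestimate* if also $u\ge u^*$.

The function $e^{-u^*}$ is smooth on $S$ and equals $\omega+O(\omega^2)$ near $\Gamma_0$. Thus $u$ is admissible exactly when $u-u^*\in\mathcal H$. Moreover, $\log(\omega^{-1}+c)$ is an overestimate for all large $c$. Our bounds will not deteriorate as $c$ increases.

### B. Communication Model

Agent $i\in\{1,\dots,N\}$ knows a relatively open patch $U_i\subset S$. It has a Lipschitz weight $\chi_i\ge0$ with $\operatorname{supp}\chi_i\subset U_i$, and $\sum_i\chi_i=1$. Two agents are neighbors if their closed patches intersect or meet the same pore boundary.

**Definition 2.2.** The patches have *hyperbolic overlap* $\delta>0$ if, for every $i$ and every $x\in\operatorname{supp}\chi_i\setminus\Gamma_0$,
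$$\{y\in S:\ d_{\mathbb D}(\tau(x),\tau(y))<\delta\}\subset U_i,$$
where $d_{\mathbb D}$ is the hyperbolic distance.

By compactness, some such $\delta$ always exists. The agents need not know it. Their task is to achieve $\|u-u^*\|_\infty\le\varepsilon$. We count rounds, and do not count local computation or message size.

## III. Construction of the Conformal Metric

### A. Local Problem

For the analysis we use the error $v=u-u^*$. Put $L_k(v)=\int_{\Gamma_k}e^v\,ds$ and
$$\mathcal A(v;\phi)=\int_S\nabla v\cdot\nabla\phi+\int_S(e^{2v}-1)\phi\,dA+\sum_{k\ge1}\int_{\Gamma_k}\big[\kappa(L_k(v))e^v-\kappa_k\big]\phi\,ds. \tag{2}$$
The first integral is conformally invariant. The second converges for $v,\phi\in\mathcal H$ by Hardy's inequality.

Subtracting the equations for $u^*$ shows that an admissible $u$ satisfies (1) weakly in $U$ exactly when $\mathcal A(v;\phi)=0$ for all $\phi\in\mathcal H(U)$. We then call $v$ a *solution in $U$*. By elliptic regularity it is continuous on $U\setminus\Gamma_0$.

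**Lemma 3.1 (Comparison).** *Let $w\in\mathcal H$ be a solution in $U$. Let $V\in H^1\cap L^\infty$ be nonnegative or belong to $\mathcal H$. Suppose $\mathcal A(V;\phi)\in[0,\infty]$ for all $0\le\phi\in\mathcal H(U)$, and $w\le V$ off $U$. Then $w\le V$. The statement with all inequalities reversed also holds.*

*Proof.* Put $E=\{w>V\}$ and $\phi=\min\{1,(w-V)^+/\epsilon\}\in\mathcal H(U)$. Then $\mathcal A(w;\phi)-\mathcal A(V;\phi)\le0$. Both terms are finite, since either $V\in\mathcal H$ or $0\le V<w$ on $E$. Dropping the nonnegative gradient term and letting $\epsilon\downarrow0$ gives
$$\int_E(e^{2w}-e^{2V})\,dA+\sum_k\big[a_k\kappa(a_k+b_k)-a_k'\kappa(a_k'+b_k')\big]\le0. \tag{3}$$
Here $a_k,b_k$ are the integrals of $e^w$ over $\Gamma_k\cap E$ and $\Gamma_k\setminus E$, and $a_k',b_k'$ are those of $e^V$. Thus $a_k\ge a_k'$ and $b_k\le b_k'$. The function
$$a\,\kappa(a+b)=\sqrt{a^2+4\pi^2a^2/(a+b)^2}$$
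is nondecreasing in $a$ and nonincreasing in $b$. So each bracket in (3) is nonnegative, and $E$ has measure zero. The reversed statement is proved on $\{V>w\}$ in the same way. ∎

Since $e^t\kappa(e^tL)$ increases with $t$, nonnegative constants are upper barriers in this lemma. Nonpositive constants are lower barriers.

**Proposition 3.1.** *For every $v\in\mathcal H$ and relatively open $U$, there is a unique solution $w$ in $U$ with $w=v$ off $U$. It satisfies $-\|v^-\|_\infty\le w\le\|v^+\|_\infty$.*

*Proof.* Uniqueness and the bounds follow from Lemma 3.1. For existence, take $G'=\kappa$ and minimize
$$I(w)=\tfrac12\int|\nabla w|^2+\tfrac12\int(e^{2w}-1-2w)\,dA+\sum_k\Big[G(L_k(w))-\kappa_k\int_{\Gamma_k}w\,ds\Big]$$
over $v+\mathcal H(U)$. For $t\ge0$, the first two terms of $I(w\wedge t)$ are nondecreasing in $t$. The $k$-th bracket has derivative
$$|\Gamma_k\cap\{w>t\}|\,\big(e^t\kappa(L_k(w\wedge t))-\kappa_k\big)\ge0,$$
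because $L_k(w\wedge t)\le e^tL_k(0)$. Truncation from below is symmetric.

A minimizing sequence can therefore be chosen with $|w|\le\|v\|_\infty$, and it is then bounded in $H^1$. A weak limit is a minimizer, by compactness of the trace and Fatou's lemma. Its Euler–Lagrange equation is $\mathcal A(w;\cdot)=0$ on $\mathcal H(U)$. ∎

### B. Distributed Algorithm

**Algorithm 1: Hyperbolic Patch Iteration**

**Initialize:** an admissible $u^0$. In round $m=0,1,\dots$, each agent $i$ performs the following steps.

1. Obtain $u^m$ on $\overline{U_i}$ from the neighbors. For each pore boundary meeting $U_i$, also obtain the current length of its part outside $\overline{U_i}$.
2. Find the admissible $u_i$ that satisfies (1) in $U_i$ and equals $u^m$ off $U_i$.
3. Send $\chi_iu_i$ to the neighbors. The next iterate is $u^{m+1}=\sum_i\chi_iu_i$.

Step 2 is well defined by Proposition 3.1 and uses only the data from Step 1. For $m\ge1$, the iterate is continuous off $\Gamma_0$.

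### C. Recovery of the Mapping

Given a continuous admissible $u$, equip $S\setminus\Gamma_0$ with $e^{2u}\eta$. Along each $\Gamma_k$, glue by arc length a hyperbolic disk of the same perimeter. Let $d_u$ be the resulting length metric.

**Proposition 3.2.** *If $\|u-u^*\|_\infty\le\varepsilon$, then for all $x,y\in S\setminus\Gamma_0$,*
$$e^{-\varepsilon}d_{\mathbb D}(\tau(x),\tau(y))\le d_u(x,y)\le e^{\varepsilon}d_{\mathbb D}(\tau(x),\tau(y)).$$

*Proof.* The map $\tau^{-1}$ stretches lengths by $e^v$. Let $q=L_k(v)/L_k(0)$. In geodesic polar coordinates, extend $\tau^{-1}$ over $D_k$ by
$$\sinh r'=q\sinh r,\qquad d\theta'/d\theta=e^{v(\theta)}/q,$$
where $v(\theta)$ is the boundary value. The angular stretch is $e^{v(\theta)}$. The radial stretch is $q\cosh r/\sqrt{1+q^2\sinh^2r}$, which lies between $1$ and $q$. The extension is therefore $e^\varepsilon$-bi-Lipschitz. ∎

A point of the hyperbolic plane is determined by its distances to three non-collinear landmarks. Hence $\tau$ is recovered from $u^*$, up to $\operatorname{Aut}(\mathbb D)$, by three shortest-path computations. The round counts below concern the metric and exclude this last step.

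## IV. Theoretical Results

Write $v^m=u^m-u^*$ and $M_m^\pm=\|(v^m)^\pm\|_\infty$.

### A. Contraction for Arbitrary Pores

The holes of $\Xi$ remain round in the hyperbolic metric of any other round disk. Those metrics supply barriers that do not depend on the holes.

**Lemma 4.1.** *Let $w\in\mathcal H$ satisfy $-M^-\le w\le M^+$, with $M^\pm\ge0$. Suppose $w$ is a solution in $U=\{y:d_{\mathbb D}(\tau(x),\tau(y))<\delta\}$. Then*
$$\tanh\frac{w(x)}2\le\frac{\tanh(M^+/2)}{\cosh\delta},\qquad e^{-w(x)}-1\le\frac{e^{M^-}-1}{\cosh^2(\delta/2)}.$$

*Proof.* Normalize $\tau(x)=0$ and put $c=\cosh\delta$. For $a\in\mathbb R$, the hyperbolic length element of $\mathbb D_{e^{-a}}$ is $e^{V_a}ds$, where
$$e^{-V_a(z)}=\frac{e^{-2a}-|z|^2}{e^{-a}(1-|z|^2)}=\cosh a-\sinh a\,\cosh d_{\mathbb D}(0,z).$$
Set $V_a=+\infty$ outside that disk. Note that $V_a(0)=a$.

Choose $a\ge0$ with $e^{-M^+}=\cosh a-c\sinh a$. Then $V_a\ge M^+$ off $U$, and $V_a$ is smooth near $\overline U$. We repeat the proof of Lemma 3.1 on $E=\{w>V_a\}\subset U$.

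The function $V_a$ satisfies the interior equation. If $\overline{D_k}\subset\mathbb D_{e^{-a}}$, it also satisfies the boundary condition on $\Gamma_k$, and the bracket in (3) is nonnegative as before. Any other hole boundary meeting $U$ is a horocycle, hypercycle or geodesic of $\mathbb D_{e^{-a}}$. Its curvature satisfies $\kappa'\le1<\kappa(L_k(w))$, so its bracket $a_k\kappa(L_k(w))-a_k'\kappa'$ is again nonnegative.

Thus $w(x)\le a$. With $t=\tanh(a/2)$, the choice of $a$ gives $ct<1$ and
$$\tanh(M^+/2)=t\,\frac{c-t}{1-ct}\ge ct.$$

For the lower bound, choose $a\ge0$ with $e^{M^-}=\cosh a+c\sinh a$. The disk $\mathbb D_{e^a}$ contains every hole, and $V_{-a}\le-M^-$ off $U$. The same comparison gives $w(x)\ge-a$. Finally,
$$e^{M^-}-1=(e^a-1)+(c-1)\sinh a\ge\tfrac{1+c}{2}(e^a-1).\qquad∎$$

**Theorem 4.1.** *Suppose the patches have hyperbolic overlap $\delta$. For every admissible $u^0$, Algorithm 1 satisfies*
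$$\tanh\frac{M_m^+}2\le(\operatorname{sech}\delta)^m\tanh\frac{M_0^+}2,\qquad e^{M_m^-}-1\le\Big(\operatorname{sech}\frac\delta2\Big)^{2m}\big(e^{M_0^-}-1\big).$$
*In particular, from any overestimate, $\|u^m-u^*\|_\infty\le2\operatorname{artanh}\big((\operatorname{sech}\delta)^m\big)$ for $m\ge1$.*

*Proof.* By Proposition 3.1, each $w_i=u_i-u^*$ lies between $-M_m^-$ and $M_m^+$. Lemma 4.1 bounds $w_i(x)$ on both sides wherever $\chi_i(x)>0$. These bounds pass to the convex combination $v^{m+1}(x)$, and induction finishes the proof. ∎

The overlap $\delta$ is measured in the unknown domain $\Xi$, where it may be much smaller than the physical overlap. The rest of this section removes that dependence.

### B. Linear Majorant

Let $\langle f\rangle_k$ be the $ds$-average of $f$ on $\Gamma_k$, and put $\beta_k(f)=\langle f\rangle_k/\cosh r_k$. On $H^1(S)$ define
$$\mathcal E_0(f,\psi)=\int\nabla f\cdot\nabla\psi+2\pi\sum_k\big(\langle f\psi\rangle_k-\langle f\rangle_k\langle\psi\rangle_k\big),$$
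$$\begin{aligned}\mathcal E(f,\psi)&=\mathcal E_0(f,\psi)+2\pi\sum_k(\cosh r_k-1)\langle f\psi\rangle_k\\&=\int\nabla f\cdot\nabla\psi+\sum_k\kappa_k\int_{\Gamma_k}(f-\beta_k(f))\psi\,ds.\end{aligned}\tag{4}$$
Every pore couples its boundary points with the same total weight $2\pi$. Errors therefore pass across the pores as well as through the gaps between them.

**Lemma 4.2.** *Let $w\in\mathcal H$ be a solution in $U$. Let $0\le Z\in H^1\cap L^\infty$ satisfy $\mathcal E(Z,\psi)\ge0$ for all $0\le\psi\in\mathcal H(U)$. If $|w|\le\log(1+Z)$ off $U$, then this holds on $S$.*

*Proof.* Take $0\le\phi\in\mathcal H(U)$ and put $\psi=\phi/(1+Z)$. Then
$$\nabla\log(1+Z)\cdot\nabla\phi\ge\nabla Z\cdot\nabla\psi.$$
Fix $k$ and write $\theta=\operatorname{sech}r_k$ and $\beta=\theta\langle Z\rangle_k$. For any $V$, the ratio $q=\kappa(L_k(V))/\kappa_k$ satisfies
$$q^2=1-\theta^2+\theta^2\langle e^V\rangle_k^{-2}.$$

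For $V=\log(1+Z)$, convexity of $s\mapsto s^{-2}$ gives $q\ge(1+\theta^2\langle Z\rangle_k)^{-1}\ge(1+\beta)^{-1}$. Hence
$$(qe^V-1)\phi\ge\frac{1+Z}{1+\beta}(Z-\beta)\psi\ge(Z-\beta)\psi.$$
The area term in (2) is nonnegative, so $\mathcal A(V;\phi)\ge\mathcal E(Z,\psi)\ge0$.

For $V=-\log(1+Z)$, Jensen's inequality gives $\langle e^V\rangle_k^{-1}\le1+\langle Z\rangle_k$. Therefore $q^2\le1+2\theta\beta+\beta^2\le(1+\beta)^2$, and
$$(qe^V-1)\phi=(q-1-Z)\psi\le-(Z-\beta)\psi.$$
Thus $\mathcal A(V;\phi)\le-\mathcal E(Z,\psi)\le0$. Lemma 3.1 applies to both barriers. ∎

### C. Potential Estimates

**Assumption 4.1.** There is a $K$-quasiconformal diffeomorphism $P$ from $S$ onto a planar region of diameter $R$, taking $\Gamma_0$ to the outer curve. Let $O_k$ be the closed pore bounded by $P(\Gamma_k)$, and let $d_k$ be its diameter. For some $0<h\le R$ and $\Lambda\ge1$:

1. $d_k\le h$ for every $k$.
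2. The pores meeting any closed disk of radius $h$ satisfy $\sum d_k^2\le\Lambda h^2$.
3. $P^{-1}B(P(x),9h)\subset U_i$ whenever $x\in\operatorname{supp}\chi_i$.

For a terrain of slope at most $s$, vertical projection has $K=\sqrt{1+s^2}$. If each pore has area at least $\alpha d_k^2$, then item 1 implies item 2 with $\Lambda=4\pi/\alpha$. No separation is required between pores, or between a pore and $\Gamma_0$. From now on, $C$ denotes positive constants depending only on $K$ and $\Lambda$.

Fix $x\in S\setminus\Gamma_0$ and normalize $\tau(x)=0$. This does not change $\mathcal E$ or $\mathcal E_0$. Extend $F=P\circ\tau^{-1}$ homeomorphically to $\overline{\mathbb D}$, with $F(\overline{D_k})=O_k$. Define
$$t(\ell)=\max\{t\le1:\ F(\overline{\mathbb D_t})\subset\overline B(P(x),\ell)\}.$$

**Lemma 4.3.** *Under Assumption 4.1, the following hold.*

1. *$\log(1/t(\ell))\le C(1+\log^+(R/\ell))$ for $\ell\ge3h$.*
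2. *If $\sigma\ge t(3h)$ and $\overline{D_k}$ meets $\overline{\mathbb D_\sigma}$, then $\rho_k\le C\sigma$.*

**Lemma 4.4.** *Under Assumption 4.1, let $f\in H^1(\Xi)$ vanish on $\partial\mathbb D$. Extend it by a constant $c_k$ on each $D_k$, and put*
$$W=\int_\Xi|\nabla f|^2+\sum_k\rho_k^{-1}\int_{\partial D_k}(f-c_k)^2|dz|.$$
*If $t(3h)\le\sigma\le1$, then $\sup_{\partial\mathbb D_t}|f|\le C\sqrt{W\log(2/\sigma)}$ for a set of $t\in(\sigma/2,\sigma)$ of positive measure.*

These lemmas are proved in Appendices A and B. We now construct the potentials to which they apply.

Let $y_j$ range over the points of $h\mathbb Z^2$ for which $X_j=P^{-1}B(y_j,h)$ is nonempty. The $X_j$ cover $S$. Put $Y_j=P^{-1}B(y_j,8h)$. Let $\zeta_j$ be the pull-back of a $1/h$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $B(y_j,h)$ and to $0$ off $B(y_j,2h)$. Its variance on $\Gamma_k$ is at most $d_k^2/h^2$, and is zero unless $O_k$ meets $B(y_j,2h)$. Hence $\mathcal E_0(\zeta_j,\zeta_j)\le C$.

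Let $\varphi_j$ minimize $\mathcal E_0(\varphi,\varphi)$ among $H^1(S)$ functions with $\varphi\ge1$ on $X_j$ and $\varphi=0$ off $Y_j$. By truncation and weak compactness, a minimizer exists with $0\le\varphi_j\le1$. The variational inequality gives $\mathcal E_0(\varphi_j,\psi)\ge0$ whenever $\psi\ge0$ on $X_j$ and $\psi=0$ off $Y_j$.

Consequently, $\mu_j(\psi)=\mathcal E_0(\varphi_j,\zeta_j\psi)$ is a positive bounded functional on $H^1(S)$, with
$$\mu_j(\psi)=0\ \text{ if }\psi=0\text{ on }X_j,\qquad \mu_j(\psi)=\mathcal E_0(\varphi_j,\psi)\ \text{ if }\psi=0\text{ off }Y_j. \tag{5}$$
In particular, $\mu_j(1)=\mu_j(\varphi_j)=\mathcal E_0(\varphi_j,\varphi_j)\le C$.

The form $\mathcal E$ is coercive on the $H^1$ functions vanishing on $\Gamma_0$. Let $g_j$ solve $\mathcal E(g_j,\cdot)=\mu_j$ in that space. Since $\mathcal E(g_j^+,g_j^-)\le0$, testing with $g_j^-$ shows $g_j\ge0$.

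**Proposition 4.1.** *Under Assumption 4.1, $\sum_jg_j\le C(R/h)^2$.*

*Proof.* Fix $x$ and $j$, drop the index $j$, and identify $S$ with $\Xi$ so that $x=0$. Put
$$\ell=\tfrac34\max\{4h,|P(x)-y|\},\qquad\sigma=t(\ell).$$
If $|P(x)-y|\le4h$, then $\mathbb D_\sigma\cap\Xi\subset Y$, and we set $f=g-\varphi$. Otherwise $\mathbb D_\sigma$ misses $X$, and we set $f=g$. In both cases $g-1\le f\le g$. By (4) and (5), $\mathcal E(f,\psi)\le0$ for all nonnegative $\psi\in H^1$ supported in $\mathbb D_\sigma$.

Extend $g$ by the constant $\beta_k(g)$ on $D_k$. Suppose
$$0<\lambda<\operatorname*{ess\,sup}_{\mathbb D_{\sigma/2}\cap\Xi}g-1.$$
We claim that $\sup_{\partial\mathbb D_t}g>\lambda$ for almost every $t\in(\sigma/2,\sigma)$.

If not, there is such a $t$ for which $g\le\lambda$ on $\partial\mathbb D_t$ and $\psi=(f-\lambda)^+\mathbf 1_{\mathbb D_t}$ belongs to $H^1(\Xi)$. Every pore contributes nonnegatively to $\mathcal E(f,\psi)$:

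- For a hole inside $\mathbb D_t$, $\psi$ is a nondecreasing function of $f$, and $f\psi\ge0$. Use the first line of (4).
- For a hole crossing $\partial\mathbb D_t$, we have $f>\lambda\ge\beta_k(g)\ge\beta_k(f)$ wherever $\psi>0$. Use the second line.

Thus $\nabla\psi=0$, and so $\psi=0$. This gives $g\le\lambda+1$ on $\mathbb D_t\cap\Xi$, a contradiction.

Next we estimate the quantity $W$ of Lemma 4.4 for the extended function $g\wedge\lambda$. Since $0\le\beta_k(g)\le\langle g\rangle_k$,
$$\int_{\Gamma_k}(g-\beta_k(g))(g\wedge\lambda)\,ds\ge\int_{\Gamma_k}\big(g\wedge\lambda-\beta_k(g)\wedge\lambda\big)^2ds.$$
With $p=2/(1-|z|^2)$, the curvature formula on $\partial D_k$ reads $\rho_k^{-1}=\kappa_kp+\partial_\nu\log p$. As $|\nabla\log p|\le p$ and $\kappa_k>1$, we get $\rho_k^{-1}|dz|\le2\kappa_k\,ds$. Therefore
$$W\le2\mathcal E(g,g\wedge\lambda)=2\mu(g\wedge\lambda)\le C\lambda.$$

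The claim and Lemma 4.4 give $\lambda\le C\sqrt{\lambda\log(2/\sigma)}$. By Lemma 4.3, it follows that in a neighborhood of $x$,
$$g_j\le C\Big(1+\log^+\frac{R}{\max\{h,|P(x)-y_j|\}}\Big).$$
All the $y_j$ lie within $2R$ of $P(x)$. Since the logarithm is locally integrable in the plane, the sum over the grid is at most $C(R/h)^2$. ∎

### D. Convergence in Physical Terms

**Theorem 4.2.** *Under Assumption 4.1, there is $C=C(K,\Lambda)$ such that, for every admissible $u^0$ and every $m\ge1$,*
$$\|u^m-u^*\|_\infty\le\Big(\frac{2R}h\Big)^{C}e^{M_0^-}\exp\Big(-\frac{(m-1)h^2}{CR^2}\Big).$$
*In particular, from any overestimate, accuracy $\varepsilon\in(0,1)$ is reached in $O_{K,\Lambda}\big((R/h)^2\log(2R/(h\varepsilon))\big)$ rounds.*

*Proof.* By Proposition 4.1, choose $T=C(R/h)^2\ge1$ with $\sum_jg_j\le T$. Put $H=T+\sum_jg_j$, so that $T\le H\le2T$. For $0\le\psi\in\mathcal H$ we have $\mathcal E(H,\psi)\ge0$. For $0\le\psi\in\mathcal H(Y_j)$, (4) and (5) give
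$$\mathcal E(H-\varphi_j,\psi)=\sum_{l\ne j}\mu_l(\psi)+2\pi\sum_k(\cosh r_k-1)\langle(T-\varphi_j)\psi\rangle_k\ge0.$$

Suppose $|v^m|\le\log(1+\epsilon H)$. Lemma 4.2 on $U_i$ gives the same bound for $w_i=u_i-u^*$.

If $X_j$ meets $\operatorname{supp}\chi_i$, then $Y_j\subset U_i$, so $w_i$ is a solution in $Y_j$. Apply Lemma 4.2 on $Y_j$ with $Z=\epsilon(H-\varphi_j)$. It yields $|w_i|\le\log(1+\epsilon(H-1))$ on $X_j$, and hence on $\operatorname{supp}\chi_i$. Averaging with the weights $\chi_i$ gives
$$|v^{m+1}|\le\log\Big(1+\big(1-\tfrac1{2T}\big)\epsilon H\Big).$$
Starting at $m=1$ with $\epsilon=e^{\|v^1\|_\infty}/T$, we obtain
$$\|v^m\|_\infty\le2e^{\|v^1\|_\infty}e^{-(m-1)/(2T)}.$$

It remains to bound $v^1$. By Lemma 4.3(1), the patches have a hyperbolic overlap $\delta$ with $\tanh(\delta/2)=(h/(2R))^C$. Theorem 4.1 then gives $M_1^-\le M_0^-$ and
$$e^{M_1^+}\le\frac{1+\operatorname{sech}\delta}{1-\operatorname{sech}\delta}=\coth^2\frac\delta2=\Big(\frac{2R}h\Big)^{2C}.\qquad∎$$

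**Remark 4.1.** Item 3 of Assumption 4.1 holds for $U_j=P^{-1}B(y_j,10h)$ with $\chi_j$ supported in $X_j$. This layout uses $O((R/h)^2)$ agents. By item 1, each has a bounded number of neighbors.

## V. Analytical Examples

We report no simulations. Two examples test the sharpness of the estimates.

### A. The One-Step Factor

In Lemma 4.1, suppose the hyperbolic circle of radius $\delta$ about $\tau(x)$ meets no hole, and the data equal $M^+$ near that circle. Then $V_a$ is itself the local solution, so $w(x)=a$. Since $a/M^+\to\operatorname{sech}\delta$ as $M^+\to0$, the factor in the upper bound of that lemma cannot be improved. Pores inside the circle have no effect on this example.

### B. The Quadratic Order

Take $S=\overline{\mathbb D}$ with no pores, and the layout of Remark 4.1 with $20h\le1/4$. Start from the overestimate with $v^0=(1-4|z|^2)^+$. All iterates and local solutions have errors in $[0,1]$. We show by induction that
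$$v^m\ge1-4|z|^2-cmh^2$$
for an absolute constant $c$.

On a patch that misses $\mathbb D_{1/2}$, the right side is nonpositive. Every other patch lies in $\overline{\mathbb D_{3/4}}$, where the Euclidean Laplacian of $w_i$ is at most an absolute constant $c_0$. Take $z_0\in U_i$ and $4A=c_0+16$. The function
$$1-4|z|^2-cmh^2+A\big(|z-z_0|^2-400h^2\big)$$
has Laplacian $c_0$ and lies below $v^m$ on $U_i$. By the maximum principle it lies below $w_i$ there. The induction closes with $c=400A$.

Hence $\|v^m\|_\infty\ge1/2$ for $m\le1/(2ch^2)$. The factor $(R/h)^2$ in Theorem 4.2 is therefore optimal for Algorithm 1. No lower bound is claimed for other algorithms.

## VI. Conclusion

The metric that determines the poly-annulus conformal map can be computed to any accuracy by exact local solves and exchanges between neighbors. For arbitrary pores, the contraction factor depends only on the hyperbolic overlap. For small pores with a packing bound in a quasiconformal footprint, the worst-case number of rounds from an overestimate matches that of a pore-free disk, up to a logarithm and a constant depending on $K$ and $\Lambda$. The cost of each local solve still depends on the pores in the patch. Discretization error and message size remain to be studied.

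## Appendix A. Proof of Lemma 4.3

**Claim.** *Let $\ell\ge3h$, let $Q$ be a closed disk of radius $2\ell$, and let $0<t_1<t_2\le1$. Suppose $F(\partial\mathbb D_t)\cap Q$ contains a continuum of diameter at least $\ell$ for every $t\in(t_1,t_2)$. Then $t_2/t_1\le C$.*

Consider the scales $s=2^jt_1$ with $j\ge0$ and $2s\le t_2$, and the annuli $A_s=\{s<|z|<2s\}$. At most two closed holes with $\rho_k>13s$ meet $A_s$. Otherwise, shrinking three of them to radius $13s$ would give three centers in $\overline{\mathbb D_{15s}}$ at mutual distance at least $26s>15\sqrt3\,s$, which is impossible.

Let $I_s$ index the closed holes with $\rho_k\le13s$ that meet $A_s$ and whose images meet $Q$. They lie in $\overline{\mathbb D_{28s}}$. Hence $\sum_{I_s}\rho_k^2\le(28s)^2$, and each hole belongs to at most five of the sets $I_s$.

For $t\in(s,2s)$, project the continuum onto the direction of a diameter. The two large holes contribute at most $2h$, so
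$$\frac\ell3\le\ell-2h\le\int_{\partial\mathbb D_t\cap\Xi\cap F^{-1}Q}\|DF\|\,|dz|+\sum_{k\in I_s:\ \overline{D_k}\cap\partial\mathbb D_t\ne\emptyset}d_k.$$
Hole $k$ appears for a set of $t$ of length at most $2\rho_k$. Integrate in $t$, then use Cauchy–Schwarz and $\|DF\|^2\le K|\det DF|$. This gives
$$\ell^2\le C\Big(\operatorname{area}\big(F(A_s\cap\Xi)\cap Q\big)+\sum_{I_s}d_k^2\Big).$$
Cover $Q$ by $O(\ell^2/h^2)$ disks of radius $h$. The packing bound shows that the right sides sum over all scales to at most $C\ell^2$. The number of scales is thus bounded, which proves the Claim.

For $t(\ell)<t\le1$, the set $F(\overline{\mathbb D_t})$ has diameter greater than $\ell$, and so does its boundary $F(\partial\mathbb D_t)$. The Claim with $Q=\overline B(P(x),2\ell)$ gives $t(2\ell)\le Ct(\ell)$. Since $t(\ell)=1$ for $\ell\ge R$, part 1 follows by iteration.

For part 2, assume $\rho_k>\sigma$. For every $t\in(\sigma,\rho_k)$, the curve $F(\partial\mathbb D_t)$ meets $O_k$ and has diameter greater than $3h$. Let $Q$ have radius $6h$ and center in $O_k$. Either the curve lies in $Q$, or it has a subarc in $Q$ joining $O_k$ to $\partial Q$, of diameter at least $5h$. The Claim with $\ell=3h$ gives $\rho_k\le C\sigma$. ∎

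## Appendix B. Proof of Lemma 4.4

Extend $f$ by zero outside $\mathbb D$. Then $f$ has bounded variation in the plane, with variation measure
$$|Df|=\mathbf 1_\Xi|\nabla f|\,dx\,dy+\sum_k|f-c_k|\,|dz|\big|_{\partial D_k}.$$
Let $A_j=\{2^{j-1}\sigma<|z|\le2^j\sigma\}$ for $0\le j\le J=\lceil\log_2(1/\sigma)\rceil$. Let $W_j$ be the part of $W$ carried by $A_j$.

By Lemma 4.3(2), the closed holes meeting $A_j$ lie in a disk of radius $C2^j\sigma$. They are disjoint, so their squared radii sum to at most $C(2^j\sigma)^2$. Cauchy–Schwarz gives
$$|Df|(A_j)\le C\,2^j\sigma\,W_j^{1/2}.$$

For almost every $t\in(\sigma/2,\sigma)$, integration along rays bounds the mean of $|f|$ on $\partial\mathbb D_t$ by
$$\frac1{2\pi}\int_{|z|>t}\frac{d|Df|}{|z|}\le C\sum_jW_j^{1/2}\le C\sqrt{(J+1)W}.$$
Integration along circles gives
$$\int_{\sigma/2}^\sigma\operatorname*{osc}_{\partial\mathbb D_t}f\,dt\le|Df|(A_0)\le C\sigma W^{1/2}.$$
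So the oscillation is at most $CW^{1/2}$ on a set of radii of positive measure. Adding the bounds for the mean and the oscillation proves the lemma. ∎
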